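\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\Ags}{\mathit{Ags}}
\newcommand{\oS}{\odot_{\mathcal S}}
\newcommand{\oB}{\odot_{\mathcal B}}

\title{A Short Completeness and Decidability Proof for the\\ Deontic Stit Logic of Beliefs and Expected Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deontic stit logic describes what agents ought to do by comparing the actions open to them. Ram\'irez Abarca and Broersen extended it with conditional beliefs and with an ought based on expected utility. They stated that their proof system is decidable, and that it is sound and complete for finite models with three value functions, one for each sense of ought. We give a short, self-contained proof of this theorem, for both Kripke and branching-time models. The statement needs two repairs, without which soundness fails: replacement of equivalent conditions must be a rule, and conditioning on a non-empty event must give a probability measure. The proof builds one explicit finite model, treats the three oughts together, and relies only on elementary facts about maximal consistent sets.
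\end{abstract}

\section{Introduction}

A logic of obligation is most useful for checking the behavior of artificial agents when its validities can be derived and decided. In Horty's stit theory \cite{Horty}, an agent ought to see to it that $\phi$ when all its undominated actions guarantee $\phi$. Murakami \cite{Mur} axiomatized this \emph{objective} ought. Ram\'irez Abarca and Broersen added a \emph{subjective} ought, which depends on knowledge \cite{RB19}, and then a \emph{doxastic} ought, which depends on conditional probabilities and expected utility \cite{RB21}. The main theorem of \cite[Section 5]{RB21} says that a proof system $\Lambda$ for the combined language is sound and complete for models with one value function per sense of ought, has the finite model property, and is decidable. Here we prove that theorem, with the two repairs required for soundness (Remark~\ref{repairs}).

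The original proof is deferred to an online appendix, which \cite{RB21} describes as a filtration argument too long for inclusion. That appendix was not available to us, so we take the class of models from the description in \cite{RB21} and cannot compare the two proofs line by line. The closest other proof is the one for the belief-free fragment in \cite{RB19}. It goes through a canonical Kripke model, with existence and truth lemmas that its authors call quite involved. Conditional belief without stit operators is axiomatized in \cite{Board,BS}. The later systems of \cite{R23} and \cite{Cig} have different languages.

An example shows why expected utility calls for an extra idea. A surgeon and an anesthesiologist each choose protocol 1 or protocol 2. Each knows her own choice and assigns probability 1 to her colleague's making the same one. Suppose that we need a model in which the surgeon doxastically ought to choose 1 and the anesthesiologist doxastically ought to choose 2. The two share a utility function $V$, so on the four obvious outcomes we would need both $V(1,1)>V(2,2)$ and $V(2,2)>V(1,1)$. The conflict disappears if we make one copy of the outcomes for each doctor and let each put her probability on her own copy. Their expected utilities can then be set independently.

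Our proof builds these copies into the model from the start. A world consists of a finite set of formulas, the collection of such sets that occur at its moment, and the name of an agent. All relations are defined by equality of finite data, which makes the frame conditions almost immediate. One lemma handles historical necessity, action, knowledge and the three oughts. The probabilities come from a finite list of sets, with no canonical plausibility order or representation theorem, and each value function has a one-line definition.

Several ingredients are borrowed. Recording the types that occur in an $\mathbf{S5}$ class is a familiar device for products of modal logics \cite{GS,GKWZ}. Utilities are recovered from sets of ideal choices in \cite{Mur,BL}. Our list of sets adapts the ranking of conditionals in \cite{Pearl,LM}, and passing from a list to a conditional probability is the usual lexicographic construction (see \cite{Hal}). We prove what we use of each.

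Section~\ref{sem} gives the semantics, and Section~\ref{ax} the proof system, the theorem and soundness. Sections~\ref{frame} and~\ref{prob} construct the finite model. Section~\ref{comp} derives completeness and decidability.

\section{Deontic Stit with Knowledge and Belief}\label{sem}

\begin{definition}[Language]
Let $\Ags$ be a finite non-empty set of agents and $P$ a countable set of atoms. With $p\in P$ and $\alpha\in\Ags$, the formulas are given by
\[
\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\square\phi\mid[\alpha]\phi\mid K_\alpha\phi\mid B_\alpha^{\phi}\phi\mid\odot[\alpha]\phi\mid\oS[\alpha]\phi\mid\oB[\alpha]\phi .
\]
We write $\Diamond$ for $\neg\square\neg$. The last three operators are the objective, subjective and doxastic \emph{oughts} of $\alpha$.
\end{definition}

A \emph{conditional probability} on a finite set $W$ is a map $\mu:\mathcal P(W)^2\to[0,1]$ with three properties: $\mu(\cdot\mid\emptyset)$ is constantly 1; for $Z\neq\emptyset$, $\mu(\cdot\mid Z)$ is a probability measure with $\mu(Z\mid Z)=1$; and the product rule $\mu(X\cap X'\mid Z)=\mu(X\mid X'\cap Z)\,\mu(X'\mid Z)$ holds.

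\begin{definition}[Multi-valued models]\label{models}
A \emph{Kripke model} consists of a finite non-empty set $W$ of worlds, a valuation $P\to\mathcal P(W)$, value functions $V_o,V_s,V_b:W\to\mathbb R$, conditional probabilities $\mu_\alpha$ on $W$, and equivalence relations $R_\square$, $R_\alpha$, $\sim_\alpha$ on $W$, for $\alpha\in\Ags$. The classes of these relations are the \emph{moments}, the \emph{choices} of $\alpha$, and the \emph{information sets} of $\alpha$. We require:
\begin{description}
\item[$(\mathtt{OAC})$] $R_\alpha\subseteq R_\square\cap{\sim_\alpha}$.
\item[$(\mathtt{IA})$] Choices within one moment, one for each agent, have a common world.
\item[$(\mathtt{Unif\text{-}H})$] If $x\sim_\alpha y$ and $xR_\square x'$, then $x'\sim_\alpha y'$ for some $y'$ with $yR_\square y'$.
\end{description}
Now take a finite strict partial order $(M,\sqsubset)$ without backward branching. Its maximal chains are \emph{histories}, and a pair $\langle m,h\rangle$ of a point and a history through it is an \emph{index}. A \emph{branching-time model} (a multi-valued \emph{dcpbt}-model in \cite{RB21}) is a Kripke model on the indices in which $R_\square$ is equality of the first coordinate, values depend only on the history, and histories that share a point after $m$ lie in the same choices at $m$.
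\end{definition}

A \emph{state} for $\alpha$ at a moment $m$ is a set $m\cap\bigcap_{\beta\ne\alpha}L_\beta$, where each $L_\beta$ is a choice of $\beta$ at $m$. Write $m\sim_\alpha m'$ if some information set of $\alpha$ meets both moments. For a choice $L$ of $\alpha$, let $\pi(L)$ be the information set of $\alpha$ containing it. The epistemic cluster $[L]^{m'}_\alpha$ of \cite{RB21} is thus $\pi(L)\cap m'$. For $i\in\{o,s\}$, write $X\le_i Y$ if $V_i(x)\le V_i(y)$ for all $x\in X$ and $y\in Y$. The choices of $\alpha$ at $m$ are compared in three ways:
\[
\begin{array}{lcl}
L\preceq_o L' &\text{iff}& L\cap S\le_o L'\cap S\text{ for all states $S$ for $\alpha$ at $m$},\\
L\preceq_s L' &\text{iff}& \pi(L)\cap S\le_s \pi(L')\cap S\text{ for all states $S$ for $\alpha$ at all $m'\sim_\alpha m$},\\
L\preceq_b L' &\text{iff}& EU_\alpha(\pi(L))\le EU_\alpha(\pi(L')),
\end{array}
\]
where $EU_\alpha(I)=\sum_{y\in I}\mu_\alpha(\{y\}\mid I)\,V_b(y)$. A choice $L$ is \emph{maximal} if there is no $L'$ with $L\preceq L'$ and $L'\not\preceq L$.

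\begin{definition}[Truth]
Let $\|\phi\|$ be the set of worlds where $\phi$ holds. Atoms and Boolean connectives are read as usual, and $\square$, $[\alpha]$, $K_\alpha$ are the boxes of $R_\square$, $R_\alpha$, $\sim_\alpha$. If $x$ lies in the moment $m$ and in the information set $I$ of $\alpha$, then\footnote{As in \cite{RB19}, the subjective ought evaluates $\phi$ on the cluster $[L]^{m'}_\alpha$ at the moment $m'$. In the expected utility of \cite{RB21}, we read the event $\{h'\}$ as the index $\langle m',h'\rangle$ being summed over.}
\[
\begin{array}{lcl}
x\models B_\alpha^\psi\phi &\text{iff}& \mu_\alpha(\|\phi\|\mid\|\psi\|\cap I)=1,\\
x\models\odot[\alpha]\phi &\text{iff}& L\subseteq\|\phi\|\text{ for all $\preceq_o$-maximal choices $L$ of $\alpha$ at $m$},\\
x\models\oS[\alpha]\phi &\text{iff}& \pi(L)\subseteq\|\phi\|\text{ for all $\preceq_s$-maximal choices $L$ of $\alpha$ at $m$},\\
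x\models\oB[\alpha]\phi &\text{iff}& \pi(L)\subseteq\|\phi\|\text{ for all $\preceq_b$-maximal choices $L$ of $\alpha$ at $m$}.
\end{array}
\]
\end{definition}

The three oughts have a common form. By $(\mathtt{Unif\text{-}H})$, if $m\sim_\alpha m'$, then the same information sets of $\alpha$ meet $m$ and $m'$. So $\sim_\alpha$ is an equivalence relation on moments. Call the union of one of its classes an \emph{$\alpha$-block}. A block is partitioned into information sets, each of which meets every moment of the block. To each ought $O$ of $\alpha$ we assign \emph{ranges}, \emph{options}, and two operators $U_O$ and $D_O$:
\[
\begin{array}{l|llll}
O&\text{ranges}&\text{options}&U_O&D_O\\ \hline
\odot[\alpha]&\text{moments}&\text{choices of }\alpha&\square&[\alpha]\\
\oS[\alpha],\ \oB[\alpha]&\alpha\text{-blocks}&\text{information sets of }\alpha&K_\alpha\square&K_\alpha
\end{array}
\]
Then $U_O$ quantifies over the current range and $D_O$ over the current option. The three orderings compare the options within a range, and
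\begin{equation}\label{ought}
x\models O\phi\quad\text{iff}\quad\phi\text{ holds throughout every maximal option in the range of }x.
\end{equation}
An option contains a choice of $\alpha$ at each moment of its range. By $(\mathtt{IA})$, it therefore \emph{meets every state for $\alpha$ in its range}.

\section{Axiomatization and Soundness}\label{ax}

\begin{definition}[Proof system]\label{system}
The axioms of $\Lambda$ are the propositional tautologies, the $\mathbf{S5}$ schemata for $\square$, $[\alpha]$, $K_\alpha$, and the following schemata, where $O$ is any ought and $\alpha_1,\dots,\alpha_n$ are distinct:
\[
\begin{array}{ll}
\square\phi\to[\alpha]\phi&(Set)\\
K_\alpha\phi\to[\alpha]\phi&(OAC)\\
\bigwedge_i\Diamond[\alpha_i]\phi_i\to\Diamond\bigwedge_i[\alpha_i]\phi_i&(IA)\\
\Diamond K_\alpha\phi\to K_\alpha\Diamond\phi&(\textit{Unif-H})\\[5pt]
O(\phi\to\psi)\to(O\phi\to O\psi)&(O1)\\
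U_O\phi\to O\phi&(O2)\\
O\phi\to U_OO\phi,\qquad\neg O\phi\to U_O\neg O\phi&(O3)\\
O\phi\to OD_O\phi&(O4)\\
O\phi\to\Diamond D_O\phi&(O5)\\[5pt]
B_\alpha^\psi(\phi\to\theta)\to(B_\alpha^\psi\phi\to B_\alpha^\psi\theta)&(A7)\\
K_\alpha\phi\to B_\alpha^\psi\phi&(PK)\\
B_\alpha^\psi\phi\to K_\alpha B_\alpha^\psi\phi,\qquad\neg B_\alpha^\psi\phi\to K_\alpha\neg B_\alpha^\psi\phi&(FIB)\\
B_\alpha^\psi\psi&(HA)\\
B_\alpha^\psi\phi\to(B_\alpha^{\phi\wedge\psi}\theta\leftrightarrow B_\alpha^\psi\theta)&(MBR1)\\
\neg B_\alpha^\psi\neg\phi\to(B_\alpha^{\phi\wedge\psi}\theta\leftrightarrow B_\alpha^\psi(\phi\to\theta))&(MBR2)\\
\psi\to\neg B_\alpha^\psi\bot&(WCon)
\end{array}
\]
The rules are Modus Ponens, Substitution, Necessitation for each modal operator, and $(A8)$: from $\psi\leftrightarrow\phi$ infer $B_\alpha^\psi\theta\leftrightarrow B_\alpha^\phi\theta$.
\end{definition}

This is the system of \cite{RB21} with the deontic axioms grouped by form. Its $(A2)$ is $(Set)$ together with the objective case of $(O2)$, and its $(A3)$ is equivalent in $\mathbf{S5}$ to the objective case of $(O3)$. We have restored the superscript $\psi$, which appears in Section~3 of that paper but is missing from its displayed list of axioms.

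\begin{remark}[Two repairs]\label{repairs}
First, \cite{RB21} prints $(A8)$ as an implication. Together with $(HA)$, that implication yields $\phi\to B^\top_\alpha\phi$, which fails whenever an agent is unsure of a truth. We therefore read it as a rule. Second, \cite{RB21} allows $\mu_\alpha(\cdot\mid Z)$ to be constantly 1 for non-empty $Z$. Then $(WCon)$ can fail, as the constant function $\mu_\alpha=1$ shows, so we exclude this case. Neither repair makes completeness easier: the first weakens the proof system and the second shrinks the class of models.
\end{remark}

\begin{theorem}\label{main}
For the system of Definition~\ref{system} and the finite multi-valued models of Definition~\ref{models}, the following are equivalent:
\begin{enumerate}
\item $\phi$ is provable in $\Lambda$;
\item $\phi$ is valid in all Kripke models;
\item $\phi$ is valid in all branching-time models.
\end{enumerate}
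In particular, $\Lambda$ has the finite model property. Moreover, $\Lambda$ is decidable.
\end{theorem}

\begin{proof}[Proof of soundness, $(1)\Rightarrow(2)\Rightarrow(3)$]
The $\mathbf{S5}$ schemata and the first four axioms follow directly from the conditions on the relations.

Schemata $(O1)$--$(O4)$ are immediate from \eqref{ought}. Since options meet all states in their range, the two dominance orderings are transitive, as is comparison by expected utility. By finiteness, every range has a maximal option. That option meets the current moment, which gives $(O5)$.

For belief, let $I$ be the current information set and $Z=\|\psi\|\cap I$. The truth of $B_\alpha^\psi\phi$ depends only on $Z$ and $\|\phi\|$, which gives $(FIB)$ and $(A8)$. If $Z=\emptyset$, then $\psi$ is false and all beliefs conditional on $\psi$ or on $\phi\wedge\psi$ hold, so the other belief axioms are true. Otherwise $\mu_\alpha(\cdot\mid Z)$ is a probability measure concentrated on $Z$, which gives $(A7)$, $(PK)$, $(HA)$ and $(WCon)$. When $\mu_\alpha(\|\phi\|\mid Z)>0$, the product rule shows that $B_\alpha^{\phi\wedge\psi}\theta$ holds iff $\mu_\alpha(\|\phi\wedge\neg\theta\|\mid Z)=0$. This gives $(MBR1)$ and $(MBR2)$.

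The remaining rules clearly preserve validity. Finally, every branching-time model is a Kripke model.
\end{proof}

\section{Introducing the Finite Frame}\label{frame}

Let $v,w$ range over maximal $\Lambda$-consistent sets. Let $N$ be any of $\square$, $[\alpha]$, $K_\alpha$, $B_\alpha^\psi$ or an ought, and write $w\to_Nv$ if $\{\phi:N\phi\in w\}\subseteq v$. All these operators are normal. We use three textbook facts \cite[Chapter 4]{BRV}: every consistent set extends to a maximal one; $\to_N$ is an equivalence relation if $N$ is an $\mathbf{S5}$ operator; and
\begin{equation}\label{exist}
N\phi\in w\quad\text{iff}\quad\phi\in v\text{ for all $v$ with }w\to_Nv.
\end{equation}
Call $\phi$ \emph{$N$-stable} if $w$ and $v$ agree on $\phi$ whenever $w\to_Nv$. Equivalently, $\vdash\phi\to N\phi$ and $\vdash\neg\phi\to N\neg\phi$. Boolean combinations of $N$-stable formulas are $N$-stable. For a finite set $\Gamma$ of formulas, the \emph{$\Gamma$-description} of a set $s$ is the conjunction of the formulas in $\Gamma\cap s$ and the negations of those in $\Gamma\setminus s$.

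Fix a consistent formula $\chi$. Let $\Sigma$ consist of the subformulas of $\chi$, $\top$ and $\bot$ (conditions of beliefs count as subformulas), together with $D_O\phi$ for each subformula $O\phi$ and $B_\alpha^\psi\bot$ for each subformula $B_\alpha^\psi\phi$. This set is finite and closed under subformulas. Define
\begin{align*}
E_\alpha&=\{\phi\in\Sigma:\text{the main operator of $\phi$ is $K_\alpha$, some $B_\alpha^\psi$, $\oS[\alpha]$ or $\oB[\alpha]$}\},\\
C_\alpha&=E_\alpha\cup\{\phi\in\Sigma:\text{the main operator of $\phi$ is $[\alpha]$ or $\odot[\alpha]$}\}.
\end{align*}
By $\mathbf{S5}$, $(FIB)$ and $(O3)$, the members of $E_\alpha$ are $K_\alpha$-stable, and all formulas $\square\phi$ and $O\phi$ are $\square$-stable. By $(OAC)$ and $(Set)$, the members of $C_\alpha$ are then $[\alpha]$-stable. By $(O3)$ and $(O2)$, each $O\phi$ is $O$-stable.

\begin{definition}[The frame]
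For each $w$ and each $\beta\in\Ags$, put
\[
w^\beta=\bigl(w\cap\Sigma,\ \{v\cap\Sigma:w\to_\square v\},\ \beta\bigr).
\]
Let $W$ be the finite set of these triples. For $x\in W$, write $t(x)$ and $T(x)$ for the first two coordinates, and call the third the \emph{tag} of $x$. Put $T_\alpha(x)=\{t\cap E_\alpha:t\in T(x)\}$, and define
\[
\begin{array}{lcl}
xR_\square y&\text{iff}&T(x)=T(y),\\
xR_\alpha y&\text{iff}&T(x)=T(y)\text{ and }t(x)\cap C_\alpha=t(y)\cap C_\alpha,\\
x\sim_\alpha y&\text{iff}&T_\alpha(x)=T_\alpha(y)\text{ and }t(x)\cap E_\alpha=t(y)\cap E_\alpha.
\end{array}
\]
Write $W_\phi=\{x:\phi\in t(x)\}$. Each atom $p$ is interpreted by $W_p$.
\end{definition}

These are equivalence relations, and they ignore tags. Since $\to_\square$ is an equivalence relation and $t(y)\in T(y)$ for all $y$,
\begin{equation}\label{moment}
\text{the moment of $w^\beta$ is }\{v^\gamma:w\to_\square v,\ \gamma\in\Ags\}.
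\end{equation}
In particular, the worlds of a moment agree on the $\square$-stable members of $\Sigma$.

\begin{lemma}\label{conditions}
The frame satisfies $(\mathtt{OAC})$, $(\mathtt{IA})$ and $(\mathtt{Unif\text{-}H})$. Two worlds $x,y$ lie in the same $\alpha$-block iff $T_\alpha(x)=T_\alpha(y)$.
\end{lemma}

\begin{proof}
$(\mathtt{OAC})$ holds because $E_\alpha\subseteq C_\alpha$ and $T$ determines $T_\alpha$.

If $T_\alpha(x)=T_\alpha(y)$, then $t(x)\cap E_\alpha\in T_\alpha(y)$, so by \eqref{moment} we have $x\sim_\alpha y'$ for some $y'$ in the moment of $y$. As $T_\alpha$ is constant on moments and on information sets of $\alpha$, this proves both $(\mathtt{Unif\text{-}H})$ and the description of blocks.

For $(\mathtt{IA})$, take a choice $L_\alpha$ of each agent at the moment of $w^\beta$. By \eqref{moment}, $L_\alpha$ contains some $v_\alpha^\beta$ with $w\to_\square v_\alpha$. The $C_\alpha$-description $\kappa_\alpha$ of $v_\alpha$ is $[\alpha]$-stable, so $\Diamond[\alpha]\kappa_\alpha\in w$. Axiom $(IA)$ and \eqref{exist} give a set $v$ with $w\to_\square v$ that contains every $\kappa_\alpha$. Then $v^\beta$ lies in every $L_\alpha$.
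\end{proof}

For each ought $O$, the worlds that we intend to make optimal are
\[
G_O=\{x\in W: D_O\phi\in t(x)\text{ whenever }O\phi\in t(x)\}.
\]
For $N=\square$, $[\alpha]$, $K_\alpha$, let $N(x)$ be the moment, the choice, and the information set of $x$, respectively. For an ought $N=O$, let $N(x)$ be the part of $G_O$ that lies in the range of $x$.

\begin{lemma}\label{boxes}
Let $N$ be $\square$, $[\alpha]$, $K_\alpha$ or an ought of $\alpha$.
\begin{enumerate}
\item[(a)] If $w\to_Nv$, then $v^\gamma\in N(w^\beta)$ for all tags $\beta,\gamma$.
\item[(b)] If $N\phi\in\Sigma$, then $N\phi\in t(x)$ iff $N(x)\subseteq W_\phi$.
\item[(c)] For each ought $O$, the set $G_O$ is a union of options and meets every range.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\square$ and $[\alpha]$, use \eqref{moment} and the stability of $C_\alpha$.

For $K_\alpha$, let $s\subseteq E_\alpha$ have $E_\alpha$-description $\epsilon$. Then $s\in T_\alpha(w^\beta)$ iff $\Diamond\epsilon\in w$. Stability gives $\vdash\Diamond\epsilon\to\Diamond K_\alpha\epsilon$, so $\vdash\Diamond\epsilon\to K_\alpha\Diamond\epsilon$ by $(\textit{Unif-H})$. As $\to_{K_\alpha}$ is symmetric, $\Diamond\epsilon$ is $K_\alpha$-stable. Hence $\to_{K_\alpha}$ preserves $T_\alpha$ as well as membership of the formulas in $E_\alpha$, as required.

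Now let $w\to_Ov$. If $O$ is objective, $(O2)$ gives $w\to_\square v$. Otherwise $U_O=K_\alpha\square$. Each $\Diamond\epsilon$ is both $K_\alpha$-stable and $\square$-stable, hence $O$-stable by $(O2)$, and so $T_\alpha(v^\gamma)=T_\alpha(w^\beta)$. In both cases $v^\gamma$ lies in the range of $w^\beta$. If $O\phi\in v\cap\Sigma$, then $O\phi\in w$ by stability, so $OD_O\phi\in w$ by $(O4)$, and $D_O\phi\in v\cap\Sigma$. Thus $v^\gamma\in G_O$.

(b) The direction from right to left follows from (a) and \eqref{exist}. Conversely, let $N\phi\in t(x)$ and $y\in N(x)$. We claim that $N\phi\in t(y)$. For $[\alpha]$ and $K_\alpha$ this holds by definition of the relations, and for $\square$ and $\odot[\alpha]$ by $\square$-stability. For the other two oughts, $x\sim_\alpha y'R_\square y$ for some $y'$, and $N\phi$ is a $\square$-stable member of $E_\alpha$. This proves the claim. If $N$ is an ought $O$, then also $D_O\phi\in t(y)$, because $y\in G_O$. In every case, schema $\mathbf T$ now gives $\phi\in t(y)$.

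(c) For an ought $O$ of $\alpha$, membership of $x$ in $G_O$ depends only on $t(x)\cap C_\alpha$ if $O$ is objective, and only on $t(x)\cap E_\alpha$ otherwise. So $G_O$ is a union of options. By $(O5)$ we have $\vdash\neg O\bot$, so every $w$ has a $\to_O$-successor. By (a), $G_O$ meets every range.
\end{proof}

\section{Introducing Probabilities and Utilities}\label{prob}

Any finite list of subsets of $W$ that ends with $W$ defines a conditional probability. For $Z\neq\emptyset$, let $Z^*$ be the intersection of $Z$ with the first entry that it meets, and put
\[
\mu(X\mid Z)=\frac{|X\cap Z^*|}{|Z^*|},\qquad \mu(X\mid\emptyset)=1.
\]
Only the product rule needs checking. Both of its sides are 1 if $Z=\emptyset$. For $Z\ne\emptyset$, both are 0 if $X'\cap Z^*=\emptyset$. Otherwise $(X'\cap Z)^*=X'\cap Z^*$ and the fractions cancel.

\begin{lemma}\label{beliefs}
For each $\alpha$ there is a list whose conditional probability $\mu_\alpha$ has the following properties, for every information set $I$ of $\alpha$.
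\begin{enumerate}
\item[(a)] The measure $\mu_\alpha(\cdot\mid I)$ is concentrated on worlds with tag $\alpha$.
\item[(b)] If $x\in I$ and $B_\alpha^\psi\phi\in\Sigma$, then $B_\alpha^\psi\phi\in t(x)$ iff $\mu_\alpha(W_\phi\mid W_\psi\cap I)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $I$, fix one $w$ with $w^\alpha\in I$. We repeatedly condition on the formulas that have not yet been realized. For $i=0,1,\dots$, put
\[
\Psi_i=\{\psi\in\Sigma:W_\psi\cap Y_j=\emptyset\text{ for all }j<i\},\qquad
\delta_i=\bigvee\Psi_i,\qquad
Y_i=\{v^\alpha:w\to_{B_\alpha^{\delta_i}}v\},
\]
where $\bigvee\emptyset=\bot$. By $(PK)$ and Lemma~\ref{boxes}(a), $Y_i\subseteq I$. By $(HA)$, each world of $Y_i$ lies in $W_\psi$ for some $\psi\in\Psi_i$. So $\Psi_{i+1}\subsetneq\Psi_i$ whenever $Y_i\neq\emptyset$, and there is a first $n$ with $Y_n=\emptyset$. Concatenate the lists $Y_0,\dots,Y_n$ of all information sets of $\alpha$, in any order, and append $W$. This defines $\mu_\alpha$. A subset of $I$ meets no entry that comes from another information set.

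(a) Since $\top\in\Psi_0$, we have $\delta_0\in w$, so $Y_0\neq\emptyset$ by $(WCon)$. Hence $I^*=Y_0$.

(b) The formula $B_\alpha^\psi\phi$ belongs to $E_\alpha$, so it is in $t(x)$ iff it is in $w$. Put $Z=W_\psi\cap I$. Whenever $\psi\in\Psi_i$, rule $(A8)$ lets us replace the condition $\psi\wedge\delta_i$ by $\psi$.

Suppose that $Z$ meets some $Y_i$, and take the least such $i$. Then $\psi\in\Psi_i$, $Z^*=W_\psi\cap Y_i$, and $\neg B_\alpha^{\delta_i}\neg\psi\in w$. By $(MBR2)$ and \eqref{exist},
\[
B_\alpha^\psi\phi\in w\iff B_\alpha^{\delta_i}(\psi\to\phi)\in w\iff Z^*\subseteq W_\phi\iff\mu_\alpha(W_\phi\mid Z)=1.
\]

Otherwise $\psi\in\Psi_n$. As $Y_n=\emptyset$, the set $w$ contains $B_\alpha^{\delta_n}\theta$ for every $\theta$. By $(MBR1)$ it contains $B_\alpha^\psi\theta$ for every $\theta$. In particular it contains $B_\alpha^\psi\bot$, which belongs to $E_\alpha$ and hence to $t(y)$ for all $y\in I$. So $Z=\emptyset$ by $(WCon)$, and both sides of (b) hold.
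\end{proof}

We complete the model with the value functions
\[
V_o(x)=|\{\beta:x\in G_{\odot[\beta]}\}|,\qquad
V_s(x)=|\{\beta:x\in G_{\oS[\beta]}\}|,\qquad
V_b(w^\beta)=\begin{cases}1&\text{if }w^\beta\in G_{\oB[\beta]},\\0&\text{otherwise.}\end{cases}
\]
The first two count the agents who act as they ought. The third considers only the agent named by the tag.

\begin{lemma}\label{values}
For each ought $O$, the maximal options in a range are exactly those contained in $G_O$.
\end{lemma}

\begin{proof}
Let $O$ be an ought of $\alpha$, and fix a range. For an option $A$ in it, put $g(A)=1$ if $A\subseteq G_O$, and $g(A)=0$ otherwise. By Lemma~\ref{boxes}(c), options with $g(A)=0$ are disjoint from $G_O$, and some option has $g(A)=1$. It suffices to show that $A\preceq A'$ iff $g(A)\le g(A')$.

Suppose that $O$ is objective or subjective, and let $S$ be a state for $\alpha$ in the range. For each $\beta\ne\alpha$, it lies within one choice and one information set of $\beta$. By Lemma~\ref{boxes}(c), the agents other than $\alpha$ therefore contribute a constant $c_S$ to the value on $S$. So the value on the non-empty set $A\cap S$ is constantly $c_S+g(A)$, and the claim follows.

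If $O$ is doxastic, then $V_b$ equals $g(A)$ on the worlds of $A$ with tag $\alpha$. By Lemma~\ref{beliefs}(a), $EU_\alpha(A)=g(A)$.
\end{proof}

\section{Completeness and Decidability}\label{comp}

\begin{proof}[Proof of the rest of Theorem~\ref{main}]
\emph{Kripke models.} By Lemma~\ref{conditions}, we have built a Kripke model. By Lemma~\ref{values} and \eqref{ought}, every operator $N$ of Lemma~\ref{boxes} satisfies $x\models N\phi$ iff $N(x)\subseteq\|\phi\|$. Induction on $\phi\in\Sigma$ now gives $\|\phi\|=W_\phi$: atoms and Boolean connectives are immediate, belief is Lemma~\ref{beliefs}(b), and all other operators are Lemma~\ref{boxes}(b). Since $\chi$ is consistent, $W_\chi\neq\emptyset$, so the model satisfies $\chi$. Taking $\chi=\neg\phi$ for an unprovable $\phi$ proves $(2)\Rightarrow(1)$.

\emph{Branching-time models.} Form a tree with three levels: a root, the moments of our model, and, after each moment, its worlds. The histories are the chains $h_x=\{\text{root},m,x\}$ with $x\in m$. Give $h_x$ the three values of $x$. Identify the middle index $\langle m,h_x\rangle$ with $x$, and keep the choices, information sets and valuation on that level. At the root and at each leaf, let the indices there form a single choice and a single information set for every agent, and make all atoms false. Extend each $\mu_\alpha$ by appending the set of all indices to its list.\footnote{To define $\mu_\alpha$ on all pairs of a point and a history, as \cite{RB21} does, append that larger set instead.}

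The three conditions of Definition~\ref{models} hold on the middle level by Lemma~\ref{conditions}, and trivially elsewhere. Distinct histories are undivided only at the root, where there is one choice. So this is a branching-time model. The truth clauses at middle indices involve only middle indices, where nothing has changed. Hence $\chi$ is still satisfied, which proves $(3)\Rightarrow(1)$.

\emph{Decidability.} Let $k=|\Sigma|$, which is linear in the length of $\chi$. Our Kripke model has at most $|\Ags|\cdot2^{k}\cdot2^{2^{k}}$ worlds. Its values lie in $\{0,\dots,|\Ags|\}$, its probabilities are fractions with denominator at most $|W|$, and atoms outside $\Sigma$ are false everywhere. Up to isomorphism there are finitely many such models, and we can list them and evaluate $\chi$ in each. By the construction and by soundness, $\chi$ is consistent iff one of them satisfies it.
\end{proof}

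\section{Conclusion}

One finite model yields completeness for both semantics, the finite model property and decidability of the repaired system $\Lambda$. The proof is short because its parts do not interfere with each other. The sets $T_\alpha$ secure uniformity of historical possibility, beliefs are fixed separately inside each information set, and tags let a common utility function serve every agent's expectations.

Like the theorem of \cite{RB21}, the result concerns models with a separate value function for each sense of ought. We make no completeness claim for models in which the three coincide, and we do not claim that the doubly exponential bound is optimal.

\end{document}
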